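# Root Condition for Runge-Kutta Discretizations of Optimal Control Problems Subject to Differential-Algebraic Equations of Index Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** The limit of direct Runge-Kutta discretizations is determined for optimal control problems with semiexplicit index-2 differential-algebraic equations and state, mixed, and set constraints. The data are smooth, the constraint set is compact, the grids are equidistant, and the boundary and inequality constraints carry a slowly vanishing tolerance. The methods have positive weights and either a nonsingular coefficient matrix or the Lobatto IIIA structure. Let $R$ be the value of the stability function at infinity. The optimal values converge to that of the convexified problem, for all such problems, if and only if $|R|\neq1$. This admits methods that are unstable as integrators. It excludes the trapezoidal rule, the Hermite-Simpson scheme, and all Gauss methods. For $|R|=1$, with an even number of steps if $R=-1$, the limit is an explicit control problem with additional states. For Gauss and Lobatto IIIA methods near a regular coercive minimizer with inactive inequality constraints, a new quadratic form decides convergence, up to a borderline case. For Gauss methods, this test becomes stricter as the order increases.

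**Key Words.** Optimal control, index two differential-algebraic equations, direct discretization, Runge-Kutta methods, relaxation, second-order conditions.

## 1. Introduction

Direct methods turn an optimal control problem into a nonlinear program, most often by a Runge-Kutta scheme. For ordinary differential equations, Hager (Ref. 1) showed that accuracy as an integrator is not enough, and he identified the role of positive weights and of additional order conditions. For differential-algebraic equations (DAEs) of index two, Gerdts (Ref. 2) proved a local minimum principle and pointed to its use in direct methods. Martens and Gerdts (Refs. 3, 4) later proved convergence of the implicit Euler discretization under regularity and coercivity assumptions at a given minimizer. Martens (Ref. 5) treated Runge-Kutta schemes for index one. To our knowledge, it has remained open which Runge-Kutta methods can be applied to index-2 control problems without index reduction.

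The integration theory of Hairer et al. (Ref. 6) and Jay (Ref. 7) does not answer this question. It concerns smooth solutions, whereas an optimizer chooses every stage control independently. Betts et al. (Ref. 8) and Engelsone et al. (Ref. 9) found that schemes which diverge as integrators can succeed inside an optimization. Marsh et al. (Ref. 10) report successful computations without index reduction. Neuenhofen and Kerrigan (Ref. 11) obtain convergence guarantees by replacing collocation with a penalty approach.

We answer the question for the system

$$\dot x(t)=f(x(t),y(t),u(t)),\quad\text{a.e. in }[0,T],\tag{1}$$

$$0=g(x(t)),\quad\text{in }[0,T],\tag{2}$$

with $x(t)\in\mathbb R^{n_x}$, $u(t)\in\mathbb R^{n_u}$, and $y(t),g(x)\in\mathbb R^{n_y}$.

**Problem 1.1.** Minimize $\varphi(x(0),x(T))$ over $x\in W^{1,\infty}$ and $y,u\in L^\infty$ subject to (1)–(2) and

$$\psi(x(0),x(T))=0,\qquad c(x(t),y(t),u(t))\le0,\quad u(t)\in\mathcal U\quad\text{a.e.}\tag{3}$$

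Pure state constraints are components of $c$. Explicit time dependence and integral costs are included by adding states.

**Assumption 1.1.** The functions $f,g,\varphi,\psi,c$ are smooth and $\mathcal U$ is compact. The set

$$K_\varepsilon:=\{(x,y,u)\mid g(x)=0,\ c_j(x,y,u)\le\varepsilon\text{ for all }j,\ u\in\mathcal U\}$$

is compact for some $\varepsilon>0$. The matrix $M:=g'f'_y$ is nonsingular on $K:=K_0$.

Compactness means that the variables are given bounds, which may be large. No convexity is assumed, and $\mathcal U$ may be finite. Put

$$Z(x,y,u):=g'(x)f(x,y,u),\qquad \mathcal Z(x,z):=\{(y,u)\mid (x,y,u)\in K,\ Z(x,y,u)=z\}.$$

The hidden constraint of (1)–(2) is $Z=0$. Since discrete controls can chatter, the proper target of a discretization is the *relaxed problem*, as for ordinary differential equations. Its feasible set $\mathcal X$ consists of the Lipschitz functions with

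$$\dot x\in\operatorname{conv}\{f(x,y,u)\mid (y,u)\in\mathcal Z(x,0)\}\quad\text{a.e.},\qquad\psi(x(0),x(T))=0.\tag{4}$$

Its optimal value is $J_{\rm rel}$, with $\min\emptyset=+\infty$. If the sets in braces are convex, this is Problem 1.1 itself.

The discretization enforces (2), but it satisfies the hidden constraint only up to a residual. To leading order, each step multiplies this residual by $R$, the value of the stability function at infinity. If $|R|\ne1$, one boundary condition keeps it small, whatever the controls do. If $|R|=1$, oscillating controls can drive it to order one through the curvature of the constraint. It then survives in the limit as a state that the optimizer can exploit.

We use relaxed controls and chattering as in Warga (Ref. 12), and constraint tolerances as in Mordukhovich (Ref. 13). Describing a parasitic mode by its own differential equation is an idea from the analysis of multistep integrators; see Hairer (Ref. 14).

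Section 2 defines the discrete problem and analyzes one step. Section 3 identifies the limit and proves the root condition. Section 4 derives a second-order test from the Hamiltonian of Ref. 2, and Section 5 evaluates it in an example.

## 2. Discretization and One-Step Representation

Let $(A,b)$ be an $s$-stage Runge-Kutta method with $b_i>0$ and $\sum b_i=1$. Let $\mathbf 1=(1,\dots,1)^\top$ and $\tau=A\mathbf 1$. We consider two types of methods.

*Type I.* The matrix $A$ is nonsingular. We put
$$r=-A^{-1}\mathbf 1,\qquad d=A^{-\top}b,\qquad R=1-d^\top\mathbf 1 .$$

*Type II.* The first row of $A$ vanishes, the last row is $b^\top$, and $\tilde A=(a_{ij})_{i,j\ge2}$ is nonsingular. We define $r$ by $Ar=0$ and $r_1=1$, and put $R=r_s$. We let $d_1=0$ and let $(d_2,\dots,d_s)$ be the last row of $\tilde A^{-1}$.

In both cases, $R$ is the limit of the stability function at infinity. Type I contains the Gauss methods, with $R=(-1)^s$, and the Radau IA, Radau IIA, and Lobatto IIIC methods, with $R=0$. Type II contains the Lobatto IIIA methods, with $R=(-1)^{s-1}$. The cases $s=2,3$ of the latter are the trapezoidal and Hermite-Simpson schemes.

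Define a symmetric $s\times s$ matrix $S$ by

$$\xi^\top S\xi=-\tfrac12\sum_i d_i(A\xi)_i^2+\begin{cases}\tfrac12(b^\top\xi)^2,&\text{Type I},\\ \xi_s\,b^\top\xi,&\text{Type II}.\end{cases}\tag{5}$$

For $F=(F_1,\dots,F_s)$ with $F_i\in\mathbb R^{n_x}$, put

$$q(x,F):=\sum_{i,j}S_{ij}\,g''(x)[F_i,F_j].$$

**Problem 2.1.** Discrete Problem. Let $h=T/N$, $t_n=nh$, and $\varepsilon\ge0$. Write $F_{ni}=f(X_{ni},Y_{ni},U_{ni})$. Minimize $\varphi(x_0,x_N)$ subject to

$$X_{ni}=x_n+h\sum_ja_{ij}F_{nj},\qquad x_{n+1}=x_n+h\sum_jb_jF_{nj},\tag{6}$$

$$(X_{ni},Y_{ni},U_{ni})\in K_\varepsilon,\qquad|\psi(x_0,x_N)|\le\varepsilon,\tag{7}$$

$$w_0=0\ \text{ if }|R|\le1,\qquad w_N=0\ \text{ if }|R|>1.\tag{8}$$

For Type I, $w_n:=g(x_n)/h$. For Type II, the last stage of each step is identified with the first stage of the next, and $w_n$ is the value of $Z$ at the stage located at $t_n$.

The equations $g(X_{ni})=0$ are imposed exactly. Condition (8) requires consistency at one end of the interval. The feasible set is compact for small $\varepsilon$, and we denote the optimal value by $J_h$. Unless stated otherwise, $\varepsilon=\varepsilon_h$ with

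$$\varepsilon_h\to0,\qquad \varepsilon_h\,h^{-1/3}\to\infty .\tag{9}$$

To study one step $(x,w)\mapsto(x^+,w^+)$, we treat $x$ and $w$ as independent. Write

$$V_i=\sum_ja_{ij}F_j,\qquad V=\sum_jb_jF_j,\qquad\gamma(\xi)=\frac{g(x+h\xi)-g(x)}h,$$

and $Z_i=Z(X_i,Y_i,U_i)$. The function $\gamma$ extends smoothly to $h=0$. The *step equations* are $X_i=x+hV_i$, $x^+=x+hV$, and

$$\text{Type I:}\qquad w+\gamma(V_i)=0\ \ (i\ge1),\qquad w^+=w+\gamma(V),\tag{10}$$

$$\text{Type II:}\qquad Z_1=w,\quad\gamma(V_i)=0\ \ (i\ge2),\qquad w^+=Z_s.\tag{11}$$

Every feasible point of Problem 2.1 satisfies them. Conversely, a step conserves $g(x)-hw$ for Type I and $g(x)$ for Type II, and each $g(X_i)$ equals this quantity. If it vanishes initially, then $g(X_{ni})=0$ throughout.

**Lemma 2.1.** Let Assumption 1.1 hold.

(a) Solutions of the step equations with stage values in a fixed bounded set satisfy
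$$Z_i=r_iw+O(h),\qquad w^+=Rw+h\,q(x,F)+O(h^2).\tag{12}$$

(b) There are $\rho,C>0$ with the following property. Let *targets* $p_i=(\bar x_i,\bar y_i,\bar u_i)\in K$ be given such that
$$\Delta:=h+\max_i\big(|x-\bar x_i|+|Z(p_i)-r_iw|\big)\le\rho .$$
Then the step equations have a solution, continuous in $(x,w)$, with
$$U_i=\bar u_i,\qquad|X_i-\bar x_i|+|Y_i-\bar y_i|\le C\Delta .$$
For Type II, two consecutive steps of this kind agree in their common stage if they use the same target for it.

**Proof.** (a) With derivatives taken at $x$, Taylor's formula gives
$$\gamma(\xi)=g'\xi+\tfrac h2g''[\xi,\xi]+O(h^2),\qquad Z_i=g'F_i+h\,g''[V_i,F_i]+O(h^2).$$
The leading terms of (10) and (11) yield $Z_i=r_iw+O(h)$.

For Type I, we have $V=\sum d_iV_i$. Hence
$$g'V=-(d^\top\mathbf 1)w-\tfrac h2\sum_id_i\,g''[V_i,V_i]+O(h^2).$$
For Type II, the definition of $d$ gives $F_s=RF_1+\sum d_iV_i$. Hence
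$$g'F_s=Rw-\tfrac h2\sum_id_i\,g''[V_i,V_i]+O(h^2).$$
Substitution into the formulas for $w^+$ proves (12).

(b) At $h=0$, the equations for $(X,Y)$ reduce to $X_i=x$ and, after a constant nonsingular linear transformation, to $Z(x,Y_i,\bar u_i)=r_iw$. At the point $X_i=x$, $Y_i=\bar y_i$, the residual of the full equations is therefore $O(\Delta)$. Their Jacobian is within $O(\Delta)$ of a bounded block triangular matrix with diagonal blocks $I$ and $M(p_i)$. Since $K$ is compact, the implicit function theorem applies with uniform constants.

For Type II, both candidates for the common stage solve $Z(x^+,Y,\bar u_s)=w^+$ with $|Y-\bar y_s|\le C\rho$. They coincide if $\rho$ is small. □

**Lemma 2.2.** We have $2\,\mathbf 1^\top Sr=R$. If $R=1$, then $b^\top r=0$ and $r^\top Sr=0$.

**Proof.** For Type I, we have $Ar=-\mathbf 1$, $b^\top r=R-1$, and $d^\top\tau=1$. Thus
$$2\,\mathbf 1^\top Sr=b^\top r+d^\top\tau=R,\qquad 2r^\top Sr=(R-1)^2+(R-1).$$
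For Type II, we have $Ar=0$, and in particular $b^\top r=0$. Thus $2\,\mathbf 1^\top Sr=r_s$ and $r^\top Sr=0$. □

Two consecutive steps form one step of a method of the same type, with positive weights and with $R^2$ in place of $R$. For Type II, the common stage is counted once. **If $R=-1$, we take $N$ even and replace the method by this merged method.** Problem 2.1 is unchanged, so only the cases $|R|\ne1$ and $R=1$ remain.

For Type I, the merged tableau is
$$\hat A=\tfrac12\begin{pmatrix}A&0\\ \mathbf 1b^\top&A\end{pmatrix},\qquad\hat b=\tfrac12(b,b).$$
Substitution gives
$$\hat d=(Rd,d),\qquad\hat r=2(r,Rr),\qquad\hat S=\tfrac14\operatorname{diag}(RS,S).\tag{13}$$

## 3. Limit Problem and Root Condition

A *pattern* at $(x,w)$ is an element $\pi=((y_1,u_1),\dots,(y_s,u_s))$ of
$$\mathcal P(x,w):=\mathcal Z(x,r_1w)\times\dots\times\mathcal Z(x,r_sw).$$
Its velocities are $F_i=f(x,y_i,u_i)$. For Type II, a probability measure on patterns is called *balanced* if the first and last entries have the same distribution. For Type I, every probability measure is called balanced.

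**Problem 3.1.** Limit Problem. Minimize $\varphi(x(0),x(T))$ over Lipschitz functions $x,w$ and measurable families $\nu_t$ of balanced probability measures on $\mathcal P(x(t),w(t))$, subject to $\psi(x(0),x(T))=0$ and

$$\dot x=\int\sum_ib_iF_i\,d\nu_t,\tag{14}$$

$$\dot w=\int q(x,F)\,d\nu_t,\quad w(0)=0\quad\text{if }R=1;\qquad w\equiv0\quad\text{if }|R|\ne1.\tag{15}$$

A feasible triple $(x,w,\nu)$ is called a *limit process*. Let $\mathcal X_*$ be the set of the $x$-components of limit processes, and let $J_*$ be the optimal value.

If $|R|\neq1$, then $\mathcal X_*=\mathcal X$. Indeed, (14) implies (4) because the weights are positive. The converse follows by measurable selection, using patterns whose entries are all equal.

**Theorem 3.1.** Limit of the Discretization. Let Assumption 1.1 hold, and let the method be as in Section 2.

(a) Every sequence of feasible points of Problem 2.1 with $h\to0$ and $\varepsilon\to0$ has a subsequence that converges to a limit process. The interpolants of $(x_n,w_n)$ converge uniformly, and the stage values $(Y_{ni},U_{ni})_i$ generate the Young measure $\nu$. If $|R|\ne1$, the hidden constraint holds at all stages up to $O(h)$.

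(b) There is a constant $C$ such that, for every limit process and every small $h$, Problem 2.1 with $\varepsilon=Ch^{1/3}$ has a feasible point with
$$|x_n-x(t_n)|+|w_n-w(t_n)|\le Ch^{1/3}.$$
Each stage value of step $n$ is within $Ch^{1/3}$ of a point $(x(t),y,u)$, where $|t-t_n|\le Ch^{1/3}$ and $(y,u)$ is an entry of a pattern in the support of $\nu_t$. If $R=1$, then $x_0=x(0)$.

(c) Under (9), we have $J_h\to J_*$, and every limit of discrete minimizers solves Problem 3.1.

**Proof.** (a) The stage values are bounded. Hence the piecewise linear interpolants of $x_n$ are uniformly bounded and uniformly Lipschitz.

By (12), $w_{n+1}=Rw_n+O(h)$. If $|R|\neq1$, we sum this recursion from the end specified in (8). This gives $w_n=O(h)$, and therefore $Z_{ni}=O(h)$. If $R=1$, the interpolants of $w_n$ are uniformly Lipschitz and start at zero. In either case, a subsequence converges uniformly to some $(x,w)$.

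Regard $\pi_n=(Y_{ni},U_{ni})_i$ as a step function $\pi^h(t)$. Along a further subsequence, the measures $dt\otimes\delta_{\pi^h(t)}$ converge weakly to some $dt\otimes\nu_t$. The compact sets $K_\varepsilon$ decrease to $K$, and $Z_{ni}-r_iw_n\to0$ uniformly. Hence $\nu_t$ is supported in $\mathcal P(x(t),w(t))$ for almost every $t$. Summing (6) and (12) and passing to the limit gives (14)–(15). The boundary condition follows from (7).

For Type II, the first entry of $\pi^h(t+h)$ is the last entry of $\pi^h(t)$. A shift by $h$ does not affect the weak limit, so $\nu_t$ is balanced.

(b) We first construct targets and then solve the step equations.

*Targets.* Put $\Phi(x,F)=(\sum b_iF_i,\,q(x,F))$ and $m=\lceil h^{-1/3}\rceil$. A *chain at time $t$* is a sequence of $m$ patterns in the support of $\nu_t$. For Type II, we require that each pattern begin with the last entry of its predecessor.

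For almost every $t$, there is a random chain in which every pattern has the distribution $\nu_t$. For Type I, take independent patterns. For Type II, draw the first pattern from $\nu_t$. Draw each further pattern from $\nu_t$ conditioned on the required first entry. Balance shows inductively that its distribution is again $\nu_t$.

Consequently, $\int\Phi\,d\nu_t$ lies in the convex hull of the averages of $\Phi$ along chains at time $t$. Here we use that the mean of a bounded random vector lies in the convex hull of its values.

Divide the grid into blocks of $m^2$ steps, each of length $O(h^{1/3})$. The mean of $\int\Phi\,d\nu_t$ over a block lies in the convex hull of the chain averages at times in that block. By Carathéodory's theorem, $n_x+n_y+1$ chains suffice. Round their weights to multiples of $1/m$ with sum one. This gives $m$ chains, counted with repetition, whose joint average has error $O(1/m)$.

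Concatenate these chains over all blocks, truncating in the last block if necessary. An entry $(y,u)$ of a chain at time $t$ defines the target $(x(t),y,u)\in K$. For Type II, replace the first target of each chain, except the initial chain, by the last target of the preceding chain. This changes one step in $m$.

Since $x$ and $w$ have Lipschitz constants bounded in terms of the data, the resulting targets $p_{ni}$ satisfy

$$|\bar x_{ni}-x(t_n)|+|Z(p_{ni})-r_iw(t_n)|\le Ch^{1/3},\tag{16}$$

$$\Big|h\sum_{j<n}\Phi\big(x(t_j),(f(p_{ji}))_i\big)-\int_0^{t_n}\!\!\int\Phi\,d\nu_t\,dt\Big|\le Ch^{1/3}.\tag{17}$$

*The case $R=1$.* Start from $(x(0),0)$ and apply Lemma 2.1(b) with these targets. Let $e_n=|x_n-x(t_n)|+|w_n-w(t_n)|$. By (16), step $n$ has $\Delta\le C(h^{1/3}+e_n)$. As long as the lemma applies, (12) and (17) give
$$e_n\le Ch^{1/3}+Ch\sum_{j<n}e_j .$$
Gronwall's inequality yields $e_n\le Ch^{1/3}$. For small $h$, the construction therefore continues up to $n=N$.

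*The case $|R|\ne1$.* Let $W$ be the set of sequences $(w_0,\dots,w_N)$ with $|w_n|\le h^{1/2}$, and fix an element of $W$.

For Type II, put $x_0=x(0)$. For Type I, choose $x_0=x(0)+O(h)$, continuously in $w_0$, such that $g(x_0)=hw_0$. This is possible because $x(0)$ lies in the projection of $K$, where $g=0$ and $g'$ is surjective.

Define $x_{n+1}=x^+(x_n,w_n)$ by Lemma 2.1(b). The same Gronwall argument shows that all steps are defined and that $|x_n-x(t_n)|\le Ch^{1/3}$. Now let $\tilde w$ solve
$$\tilde w_{n+1}=R\tilde w_n+\big(w^+(x_n,w_n)-Rw_n\big)$$
with the boundary condition (8). The bracket is $O(h)$, uniformly on $W$. Since $|R|\ne1$, we obtain $\tilde w_n=O(h)$.

Thus $w\mapsto\tilde w$ maps $W$ continuously into itself for small $h$. Brouwer's theorem provides a fixed point, and at this point $w_{n+1}=w^+(x_n,w_n)$.

In both cases, the step equations and (8) hold, common stages agree, and $g(X_{ni})=0$. Every stage is within $Ch^{1/3}$ of its target and has the same control. This proves (7) and the remaining assertions.

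(c) Part (a) gives $\liminf J_h\ge J_*$, and part (b) gives $\limsup J_h\le J_*$. The statement about minimizers then follows from (a). □

Call a method *convergent for index-2 control problems* if $J_h\to J_{\rm rel}$ for every problem satisfying Assumption 1.1 and all tolerances satisfying (9).

**Theorem 3.2.** Root Condition. A method of Type I or II with positive weights is convergent for index-2 control problems if and only if $|R|\ne1$. If $|R|=1$, there is a problem with polynomial data for which $\limsup J_h<J_{\rm rel}$ along even $N$, even with $\varepsilon=0$.

**Proof.** If $|R|\ne1$, then $\mathcal X_*=\mathcal X$, and Theorem 3.1 applies.

Let $|R|=1$. After merging, we may assume $R=1$. Consider the motion on a circle given by

$$\dot x_1=yx_1-ux_2,\qquad\dot x_2=yx_2+ux_1,\qquad0=\tfrac12(x_1^2+x_2^2-1),\tag{18}$$

with $x_2(0)=0$, $\mathcal U=[-2,2]$, and $y^2\le1$. Minimize $x_3(T)$, where $\dot x_3=u^2-\kappa y^2$ and $x_3(0)=0$. Impose a bound on $x_3$ that is too large to be reached.

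On the circle, $Z=y$ and $M=1$. Hence Assumption 1.1 holds, the hidden constraint forces $y=0$, and $J_{\rm rel}=0$ for every $\kappa$. A pattern has $y_i=r_iw$, and $g''[F_i,F_j]=u_iu_j+y_iy_j$. By Lemma 2.2,
$$q=\sum_{i,j}S_{ij}u_iu_j .\tag{19}$$

The same lemma gives
$$(\mathbf 1+r)^\top S(\mathbf 1+r)-(\mathbf 1-r)^\top S(\mathbf 1-r)=2.$$
Thus one of the vectors $\xi=\mathbf 1\pm r$ has $\beta:=\xi^\top S\xi\ne0$. For Type II, it also satisfies $\xi_1=\xi_s$.

Take $u_i=\alpha\xi_i$, $w(t)=\alpha^2\beta t$, and $y_i=r_iw$. Choose $\alpha>0$ so small that $|u_i|\le1$ and $|y_i|\le1/2$. The corresponding Dirac measures define a limit process with cost
$$\alpha^2T\sum_ib_i\xi_i^2-\tfrac13\kappa\,\alpha^4\beta^2T^3\sum_ib_ir_i^2 .$$
Since $r\neq0$, this is negative for large $\kappa$.

The discrete points from Theorem 3.1(b) satisfy the initial conditions exactly and, for small $h$, the inequality constraints strictly. They are therefore feasible with $\varepsilon=0$. □

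**Remark 3.1.** The one-stage method $A=(a)$, $b=(1)$ with $0<a\le1$ has $R=1-1/a$. It is convergent for index-2 control problems for every $a$ except $a=1/2$, the midpoint rule. This includes $a<1/2$, where forward integration amplifies the residual by $|R|>1$ in each step.

For $R=1$, the inclusion $\mathcal X\subseteq\mathcal X_*$ holds whenever

$$\mathbf 1^\top S\mathbf 1=0,\tag{20}$$

because patterns with equal entries then have $q=0$. By (5), condition (20) follows from stage order two, that is, from $2A\tau=(\tau_i^2)_i$ and $2b^\top\tau=1$. Merging preserves these identities. By (13), condition (20) also holds for every merged Type I method. It therefore covers all Gauss and Lobatto IIIA methods, and for these we have $J_*\le J_{\rm rel}$.

**Corollary 3.1.** Let Assumption 1.1, $R=1$, and (20) hold. Let $f=a(x,u)+B(x)y$. Suppose that, for each $(x,y,u)\in K$, there is $y^0$ with $(y^0,u)\in\mathcal Z(x,0)$. Then $\mathcal X_*=\mathcal X$.

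**Proof.** In every pattern, $y_i=y_i^0+r_iM(x)^{-1}w$. Since $b^\top r=0$, replacing $y_i$ by $y_i^0$ does not change (14). □

With suitably large bounds, the pendulum example of Ref. 2 is of this kind. Such test problems cannot reveal a gap between $J_*$ and $J_{\rm rel}$.

## 4. Second-Order Conditions

We now decide when the additional state affects a given minimizer. The Hamiltonian of Ref. 2 is $\mathcal H=\lambda_f^\top f+\lambda_g^\top Z$. Let
$$\Lambda(x_0,x_T)=\varphi(x_0,x_T)+\sigma^\top\psi(x_0,x_T)+\zeta^\top g(x_0).$$

Let $(\hat x,\hat y,\hat u)$ be admissible and continuous, with cost $\hat J$. Near it, we use $z=Z(x,y,u)$ as a variable in place of $y$. Denote $f$ and $\mathcal H$ in the variables $(x,z,u)$ by $\tilde f$ and $H$. All derivatives below are evaluated at $(\hat x(t),0,\hat u(t))$.

A *variation* is a pair $(e,v)$ with $v\in L^2$ and
$$\dot e=\tilde f_xe+\tilde f_uv,\qquad g'(\hat x(0))e(0)=0.$$

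**Assumption 4.1.**

(i) For all $t$, we have $\hat u(t)\in\operatorname{int}\mathcal U$ and $c(\hat x(t),\hat y(t),\hat u(t))<0$.

(ii) The local minimum principle holds in normal form:
$$\dot\lambda_f^\top=-\mathcal H'_x,\quad\mathcal H'_y=0,\quad\mathcal H'_u=0,\quad\lambda_f(0)^\top=-\Lambda'_{x_0},\quad\lambda_f(T)^\top=\Lambda'_{x_T}.$$

(iii) The map $(e,v)\mapsto\psi'\cdot(e(0),e(T))$ is surjective on the space of variations.

(iv) The matrix $L:=H_{uu}$ is positive definite for all $t$.

The usual second variation is
$$\Omega(e,v)=\Lambda''[(e(0),e(T))]^2+\int_0^TH''_{(x,u)}[(e,v)]^2\,dt .$$
It is *coercive* if it is bounded below by a positive multiple of $|e(0)|^2+\|v\|_2^2$ on the variations with $\psi'\cdot(e(0),e(T))=0$.

A second form is needed. With $G(t)=g'(\hat x(t))$, put
$$\Gamma=H_{zz}-H_{zu}L^{-1}H_{uz},\qquad D=\dot G(\tilde f_z-\tilde f_uL^{-1}H_{uz}),\qquad E=\dot G\tilde f_u .$$
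For $\theta>0$ and $\bar\chi\in L^2$, define

$$Q_\theta(\bar\chi)=\int_0^T\big(\omega^\top\Gamma\omega+\theta\,\bar\chi^\top L\bar\chi\big)dt,\qquad\dot\omega=D\omega+E\bar\chi,\quad\omega(0)=0.\tag{21}$$

This form is *coercive* if it is bounded below by a positive multiple of $\|\bar\chi\|_2^2$.

Let $R=1$ and (20) hold. Put $\mu=2S\mathbf 1$ and $k_i=\mu_i/b_i$. For Type II, replace both $k_1$ and $k_s$ by $(\mu_1+\mu_s)/(b_1+b_s)$. Write $\langle\xi\rangle=\sum b_i\xi_i$, with an additional integration against $\nu_t$ if $\xi$ depends on the pattern. Lemma 2.2 and (20) give
$$\langle r\rangle=\langle k\rangle=0,\qquad\langle kr\rangle=1 .$$
The method enters the test only through the number

$$\theta:=\frac1{\langle r^2\rangle\langle k^2\rangle}\in(0,1].\tag{22}$$

Let $J_h(\delta)$ be the optimal value of Problem 2.1 restricted to the *$\delta$-tube*, where all stage values of step $n$ are within distance $\delta$ of $(\hat x,\hat y,\hat u)(t_n)$.

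**Theorem 4.1.** Second-Order Test. Let Assumptions 1.1 and 4.1 and (9) hold. If $R=1$, assume (20) and define $\theta$ by (22).

(a) Let $R=1$, and let $Q_\theta$ take a negative value. Then $\limsup J_h(\delta)<\hat J$ for every $\delta>0$. In particular, $\lim J_h<\hat J$.

(b) Let $\Omega$ be coercive. Suppose that either $|R|\ne1$, or $R=1$ and $Q_\theta$ is coercive. Then $J_h(\delta)\to\hat J$ for every small $\delta>0$. The states of the corresponding minimizers converge uniformly to $\hat x$, and their stage values $(Y_{ni},U_{ni})$ converge in $L^2$ to $(\hat y,\hat u)$.

**Proof.** Consider a limit process with cost $J$ whose states and patterns are within $\delta$ of the reference. Put
$$e=x-\hat x,\qquad v=\langle u\rangle-\hat u,\qquad\eta_i=u_i-\hat u-v,$$
and $\varrho^2=|e|^2+|w|^2+|v|^2+\langle|\eta|^2\rangle$. Then $\langle\eta\rangle=0$ and $\varrho=O(\delta)$. For small $\delta$, we have $F_i=\tilde f(x,r_iw,u_i)$. Since $\langle r\rangle w=0$, equation (14) gives

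$$\dot e=\tilde f_xe+\tilde f_uv+O(\varrho^2).\tag{23}$$

For $R=1$, write $F_i=\dot{\hat x}+F_i^\circ$. By (20),
$$q(x,F)=g''(x)\Big[\dot{\hat x},\sum_i\mu_iF_i^\circ\Big]+O\Big(\sum_i|F_i^\circ|^2\Big).$$
Using $\sum\mu_i=0$, $\mu^\top r=1$, and balance, we obtain

$$\dot w=\dot G\big(\tilde f_zw+\tilde f_u\langle k\eta\rangle\big)+O(\varrho^2).\tag{24}$$

Since $\psi=0$ and $g(x(0))=0$, the transversality conditions give
$$J-\hat J=[\lambda_f^\top e]_0^T+\tfrac12\Lambda''[(e(0),e(T))]^2+O(\|e\|_\infty^3).$$
The adjoint equation and $\langle r\rangle w=0$ give
$$\tfrac d{dt}(\lambda_f^\top e)=\langle H(x,rw,u)\rangle-H(\hat x,0,\hat u)-H_xe .$$
Expand the right-hand side. We have $H_z=0$ and $H_u=0$. The mixed terms between $(e,v)$ and $(rw,\eta)$ have mean zero. Thus

$$2(J-\hat J)=\Omega(e,v)+\int_0^T\big\langle H''_{(z,u)}[(rw,\eta)]^2\big\rangle dt+O\Big(\|e\|_\infty^3+\delta\int_0^T\varrho^2dt\Big).\tag{25}$$

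For $R=1$, set $\chi_i=\eta_i+r_iL^{-1}H_{uz}w$. Completing the square gives

$$\big\langle H''_{(z,u)}[(rw,\eta)]^2\big\rangle=\langle r^2\rangle w^\top\Gamma w+\langle\chi^\top L\chi\rangle,\tag{26}$$

and the linear part of (24) becomes $Dw+E\langle k\chi\rangle$.

(a) By density, choose a continuous $\bar\chi$ with $Q_\theta(\bar\chi)<0$, and let $\omega$ solve (21). Choose variations $(e^j,v^j)$ with continuous $v^j$ whose images in Assumption 4.1(iii) form a basis. Let $x^0(\beta)$ be a smooth map into $\{g=0\}$ with $x^0(0)=\hat x(0)$ and $\partial_{\beta_j}x^0(0)=e^j(0)$. Define
$$u_i=\hat u+\sum_j\beta_jv^j+\alpha\Big(\frac{k_i}{\langle k^2\rangle}\bar\chi-r_iL^{-1}H_{uz}\omega\Big).$$
For Type II, $u_1=u_s$ and $r_1=r_s$, so the associated Dirac measures are balanced.

With these controls, (14)–(15) is an ordinary differential equation. Solve it from $(x^0(\beta),0)$. At $(\alpha,\beta)=0$, the solution is $(\hat x,0)$. By (23)–(24), its derivatives there are
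$$\partial_\alpha(x,w)=(0,\omega),\qquad\partial_{\beta_j}(x,w)=(e^j,0).$$
The implicit function theorem gives $\beta(\alpha)=O(\alpha^2)$ such that $\psi=0$.

We obtain limit processes within $O(\alpha)$ of the reference, with $e,v=O(\alpha^2)$ and $w=\alpha\omega+O(\alpha^2)$. By (25)–(26),
$$J-\hat J=\tfrac12\alpha^2\langle r^2\rangle Q_\theta(\bar\chi)+O(\alpha^3).$$
This is negative for small $\alpha>0$. Fix $\alpha$ so small that the process lies in the $\delta/2$-tube, and apply Theorem 3.1(b).

(b) Put $\mathcal N=|e(0)|^2+\|v\|_2^2+\int_0^T\langle|\eta|^2\rangle dt$. For small $\delta$, Gronwall's inequality gives $\|e\|_\infty+\|w\|_\infty\le C\mathcal N^{1/2}$. Dropping the remainders in (23)–(24) changes $(e,w)$ by $O(\delta\mathcal N^{1/2})$. In (25), we may therefore replace $(e,w)$ by the solutions of these linear equations, with a total error $O(\delta\mathcal N)$. We do so from now on.

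The finitely many linearized conditions $g'e(0)=0$ and $\psi'\cdot(e(0),e(T))=0$ hold up to $O(\delta\mathcal N^{1/2})$. Hence $(e(0),v)$ is within that distance of their common kernel. Coercivity gives, with some $c_1>0$,
$$\Omega(e,v)\ge c_1\big(|e(0)|^2+\|v\|_2^2\big)-C\delta\mathcal N .$$

We claim that the first integral in (25) is at least $c_2\int\langle|\eta|^2\rangle dt$ with $c_2>0$. If $|R|\ne1$, then $w=0$, and the claim follows from $L>0$.

If $R=1$, choose $0<\theta'<\theta$ with $Q_{\theta'}\ge0$, and put $\bar\chi=\langle k\chi\rangle$. The Cauchy-Schwarz inequality yields
$$\langle\chi^\top L\chi\rangle\ge\langle r^2\rangle\,\theta\,\bar\chi^\top L\bar\chi .$$
By (26), the integral is at least
$$\langle r^2\rangle Q_{\theta'}(\bar\chi)+(1-\theta'/\theta)\int_0^T\langle\chi^\top L\chi\rangle dt .$$
Since $\|w\|_\infty\le C\|\bar\chi\|_2$, the last integral controls $\int\langle|\eta|^2\rangle dt$. This proves the claim.

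Thus $J-\hat J\ge c_3\mathcal N$ with $c_3>0$ for small $\delta$. The reference, with $w=0$ and Dirac measures, is the only minimizing limit process in the tube.

By Theorem 3.1(b), $\limsup J_h(\delta)\le\hat J$. By Theorem 3.1(a), every subsequence of discrete minimizers then has a further subsequence converging to the reference. Bounded functions that generate a Dirac Young measure converge in $L^2$. □

**Corollary 4.1.** Gauss Methods. Let Assumptions 1.1 and 4.1 and (9) hold. The $s$-stage Gauss method has

$$\theta_s=\frac{2(2s-1)}{s(s+1)}.\tag{27}$$

(a) If the Hessian of $\mathcal H$ with respect to $(y,u)$ is positive semidefinite for all $t$, then $Q_{\theta_s}$ is coercive for every $s$.

(b) Suppose that this Hessian is indefinite at some time at which $E$ has rank $n_y$. Then $\lim J_h<\hat J$ for every Gauss method with sufficiently many stages.

**Proof.** By (13), merging does not change $\langle r^2\rangle\langle k^2\rangle$, so we use the original tableau. Let $P_j$ be the Legendre polynomials on $[0,1]$ with $P_j(1)=1$.

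The matrix $A$ integrates polynomials of degree below $s$ exactly. Since $P_s(\tau_i)=0$ and $P_s(0)=R$, it follows that $r_i=RP_s'(\tau_i)$. Exactness of Gauss quadrature and orthogonality give
$$\langle r^2\rangle=\int_0^1(P_s')^2=[P_sP_s']_0^1=2s(s+1).$$

For $\xi_i=j\tau_i^{j-1}$ with $1\le j\le s-1$, formula (5) gives
$$\langle k\xi\rangle=1-\sum_id_i\tau_i^{j+1}=1-(j+1)\sum_ib_i\tau_i^j=0 .$$
Hence $k$ is a multiple of $(P_{s-1}(\tau_i))_i$. From $\langle kr\rangle=R$ and $\int_0^1P_s'P_{s-1}=2$, we find $k_i=\frac12P_{s-1}(\tau_i)$. Thus $\langle k^2\rangle=1/(4(2s-1))$, which proves (27).

The Hessian of $\mathcal H$ in $(y,u)$ is congruent to $\operatorname{diag}(\Gamma,L)$. This proves (a).

For (b), choose a smooth $\omega$ supported in a short interior interval near the given time, with $\int\omega^\top\Gamma\omega\,dt<0$. The rank condition provides $\bar\chi$ with $E\bar\chi=\dot\omega-D\omega$. Then $Q_\theta(\bar\chi)<0$ for small $\theta$. Since $\theta_s\to0$, Theorem 4.1(a) applies. □

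The trapezoidal and Hermite-Simpson schemes have $\theta=1$. Indeed, both have three stages once the trapezoidal rule is merged. The vectors with mean zero and equal first and last entries then form a line, so $k$ is parallel to $r$.

## 5. Example

For $\kappa>0$, minimize
$$\int_0^T\big((u-1)^2-\kappa\,uy\big)\,dt$$
subject to (18), with the initial conditions and bounds used there. All data other than the bounds are affine in $y$. The hidden constraint is $y=0$. Hence the unique optimal control is $\hat u=1$, and $J_{\rm rel}=\hat J=0$.

Along $(\hat x_1,\hat x_2)=(\cos t,\sin t)$, Assumption 4.1 holds with $\lambda_f=(0,0,1)^\top$ and $\lambda_g=\kappa$. The usual second variation $\Omega=2\|v\|_2^2$ is coercive for every $\kappa$ and $T$. Furthermore,
$$L=2,\qquad\Gamma=-\kappa^2/2,\qquad D=\kappa/2,\qquad E=1 .$$
With $a=\kappa/2$ and $p=\sqrt{(1-\theta)/\theta}$, we obtain
$$\frac{Q_\theta}{2\theta}=\int_0^T\big(\dot\omega^2-p^2a^2\omega^2\big)dt-a\,\omega(T)^2,\qquad\omega(0)=0 .$$

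The Jacobi solution with $\omega(T)=1$ and $\dot\omega(T)=a$ is
$$\cos(pa(T-t))-p^{-1}\sin(pa(T-t)),$$
understood as a limit if $p=0$. By the classical Jacobi criterion, $Q_\theta$ is coercive if this function has no zero in $[0,T]$. It takes negative values if there is a zero in $(0,T)$. The critical value of $\kappa T$ is therefore $2\arctan(p)/p$.

| Method | $\theta$ | Critical value of $\kappa T$ |
|---|---|---|
| Midpoint, trapezoidal, Hermite-Simpson, two-stage Gauss | $1$ | $2$ |
| Three-stage Gauss | $5/6$ | $1.88$ |
| Five-stage Gauss | $3/5$ | $1.68$ |
| Ten-stage Gauss | $19/55$ | $1.37$ |
| $s$-stage Gauss, $s\to\infty$ | $\sim4/s$ | $\sim2\pi/\sqrt s$ |

Below the critical value, the discrete minimizers in a small tube converge to the solution. Above it, $\lim J_h<0$. Every method with $|R|\ne1$ gives $J_h\to0$ for all $\kappa$ and $T$.

Above the critical value, the computed controls are wrong as well. Suppose that a subsequence of discrete optimal controls converged to $1$ in $L^2$. By (19)–(20), its limit process would have $w=0$ and cost zero, which contradicts $\lim J_h<0$. These controls therefore stay a positive $L^2$ distance from $\hat u$.

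For the midpoint rule, the mechanism can be seen directly. Computing $x_1^2+x_2^2$ at a grid point from the two adjacent stages gives the exact relation
$$Y_n+Y_{n+1}=\tfrac h4\big(U_{n+1}^2-U_n^2+Y_{n+1}^2-Y_n^2\big).$$
Take $U_n=1+(-1)^n\alpha$ with a small $\alpha>0$. A consistent start gives $Y_0=O(h)$, and then $Y_n=(-1)^n\alpha t_n+O(h)$. The discrete cost tends to $\alpha^2T(1-\kappa T/2)$. This is negative exactly when $\kappa T>2$.

## 6. Conclusions

For the two types of Runge-Kutta methods considered, and under Assumption 1.1 and (9), direct discretization converges for all index-2 control problems exactly when $|R|\ne1$. Methods with $|R|>1$ are admissible once consistency is imposed at the final time. For $|R|=1$, the residual of the hidden constraint becomes a controlled state, and the discretization solves Problem 3.1.

Under the hypotheses of Section 4, the multipliers of the local minimum principle provide a local test for whether this changes the answer. For Gauss methods, a failure of the test is repaired neither by refining the grid nor by raising the order.

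The results concern a fixed method on equidistant grids. Convergence rates for controls and adjoints, and systems of index three or higher, are not treated here.
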